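# Matching the Jointly Optimal Delay via Layered Power Control and Caching with Extra Memory in Wireless HetNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless heterogeneous network (HetNet), cache contents determine the link loads, and the loads determine the best allocation of power. Minimizing transmission delay over both is a nonconvex problem whose local optima can be arbitrarily bad. We show that, with fixed routes and enlarged caches, the two tasks can be separated. The physical layer minimizes delay for the loads it sees, and each cache follows a local rule driven by the delay of its misses.

For every convex rate region, doubling the caches then suffices to match the global joint optimum of the original caches, if items are stored in coded form. For uncoded storage the factor is $\max\{K,2\}$, where $K$ bounds the number of caches on a path. For single-band power control with interference treated as noise, the factor is $2\ln\Gamma+2$ for coded storage and $\max\{2\ln\Gamma+2,\,K+\ln\Gamma+1\}$ for uncoded storage. Here $\Gamma$ bounds the ratio of interference plus noise to noise. The guarantees hold online against the best fixed placement, for arbitrary demands and channels with bounded no-cache delay. They lose a factor arbitrarily close to one and an additive term independent of the horizon, and they do not charge for cache updates.

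Assuming Unique Games hardness and $\mathrm P\ne\mathrm{NP}$, no polynomial-time approximation scheme, even a centralized one, can use a smaller factor for convex regions. For a single band with $\Gamma\ge10$, such a scheme needs a factor above $2\ln\Gamma-\ln\ln\Gamma-2$.

**Index Terms.** Wireless cache, power control, layering, resource augmentation, online optimization, hardness of approximation.

## I. Introduction

The cells of a HetNet have two means of reducing download delay. They can store popular items, which removes traffic from links. They can also adapt their powers or schedules, which changes the link rates. These decisions are coupled. The best placement depends on which links are slow, and a link is made slow when caching has left it little traffic. Yet the decisions are taken by different layers on different time scales. We ask how much extra memory lets the layers act separately and still attain the delay of the best joint design.

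### A. Current State of the Art and Motivation

For fixed link costs, the caching gain, meaning the delay saved by caching, can be approximated within $1-1/e$. This can be done centrally [2] or by distributed adaptive algorithms [3]. Gain guarantees are also known for queueing costs [4], for caching combined with service-rate allocation [5], and for energy under minimum signal-to-interference-plus-noise ratio (SINR) constraints [6]. Online gradient methods give no-regret caching when the costs are exogenous [7]. A guarantee on the gain, however, gives no multiplicative bound on the delay that remains.

Malak, Mutlu, Zhang, and Yeh [1] argued that delay itself is the right objective once powers are variable. They formulated its minimization over placements and powers in multi-hop HetNets. Their approximation bound holds for fixed powers and has an offset proportional to the no-cache delay. For the joint problem they study necessary conditions, Pareto optimality, and convergence to local minima. They leave decentralized algorithms, coded storage, and orthogonal access open.

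The obstacle to a global guarantee is classical. Once the rates are optimized, delay is a concave function of the loads, as in capacity and flow assignment [8]. A link emptied by caching receives no resources, so returning traffic to it looks infinitely expensive. Example 1 shows that larger caches alone do not remove these traps.

Separation of caching from delivery has been proved, up to a constant factor in delay, for receiver caches with coded multicasting [9]. Our setting has caches inside the network, arbitrary demand rates, and unicast delivery. We use resource augmentation, as in paging [10] and selfish routing [11]. The algorithm has caches $\beta$ times as large as those of the optimum, and we call $\beta$ the *memory overhead*.

### B. Methodology and Contributions

We keep the fixed routes and the delay objective of [1]. In place of the gradient of the delay, each cache uses a *credit* based on the delay that misses actually incur. A fully stored item earns nothing, however slow its link has become. Our contributions are as follows.

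- **A separation inequality.** Suppose the overhead is at least the sufficient value in Table I and the rates are optimal for the current loads. Then the credits act as a subgradient toward every solution that fits in the original caches (Theorem 1). Every placement with balanced credits therefore has delay at most the global joint optimum.

- **A decentralized adaptive caching rule.** At the same overhead, credit updates match the best fixed placement with clairvoyant power control on every time interval. The loss is a factor $1/(1-\epsilon)$ and an additive constant (Theorem 2). A version holds for convex congestion costs (Corollary 2).

- **Offline algorithms.** For the single-band problem of [1] we obtain a polynomial-time approximation scheme at this overhead, at every SINR. For convex regions a single convex program suffices (Theorem 3).

- **Lower bounds.** Assuming Unique Games hardness and $\mathrm P\ne\mathrm{NP}$, the overheads for convex regions are optimal among polynomial-time approximation schemes. The single-band overhead is optimal to leading order for fixed $K$ and large $\Gamma$ (Theorem 4).

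**Table I.** Memory overhead needed to match the joint optimum. The last column uses the assumptions of Theorem 4, and its bound in $\Gamma$ requires $\Gamma\ge10$.

| Physical layer | Storage | Sufficient | Insufficient in polynomial time |
|---|---|---|---|
| Convex region | Coded | $2$ | any $\beta<2$ |
| Convex region | Uncoded | $\max\{K,2\}$ | any $\beta<\max\{K,2\}$ |
| Single band | Coded | $2\ln\Gamma+2$ | $2\ln\Gamma-\ln\ln\Gamma-2$ |
| Single band | Uncoded | $\max\{2\ln\Gamma+2,\,K+\ln\Gamma+1\}$ | the same, and any $\beta<K$ |

Several ingredients are borrowed. Credit and rent appear in Young's Landlord algorithm [12], and we analyze our update as online gradient ascent [13]. Scaling a fractional cover by $K$ is standard for fixed costs [14], [15]. Proposition 2(a) is the optimality condition for $\alpha$-fair rates with $\alpha=2$ [16]. The log-concavity of the Shannon rate in log powers is known [17]. Our convex program uses the quadratic-over-linear form familiar from perspective relaxations [18].

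Sect. II presents the model. Sect. III develops the separation inequality and the algorithms. Sect. IV gives the lower bounds, and Sect. V concludes.

## II. Wireless Caching Model

The network is a directed graph $(V,E)$ with a catalog $\mathcal C$ of unit-size items. Node $v$ has an integer cache capacity $c_v\le|\mathcal C|$, not counting items for which it is a designated source. Let $C=\sum_vc_v$.

A request $(i,p)$ for item $i$ has rate $\lambda_{(i,p)}\ge0$. It follows a fixed simple path $p=(p_1,\dots,p_{|p|})$ from a user to the first designated source of $i$ on its route. The response takes the reverse path.

A *hop* is a triple $h=(i,p,k)$ with $1\le k<|p|$. It has link $e(h)=(p_{k+1},p_k)$ and weight $\lambda_h=\lambda_{(i,p)}$. We write $(v,i)\in h$ if $h$ carries item $i$, $v\in\{p_1,\dots,p_k\}$, and $c_v>0$. Let $K\ge1$ bound the number of such pairs in a hop.

*Storage.* Placements with overhead $\beta$ form the set
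$$\mathcal D_\beta=\Big\{Y=[y_{vi}]\ge0:\ \sum_iy_{vi}\le\beta c_v\ \text{ for all }v\Big\}.$$
Let $z_h=\sum_{(v,i)\in h}y_{vi}$. The fraction $m_h$ of the demand that crosses hop $h$ depends on the storage mode.

- **Coded storage.** Node $v$ holds its own MDS-coded symbols of item $i$, of total size $\min\{1,y_{vi}\}$, as in [2]. Nodes along the path supply symbols until the user can decode. Thus $m_h=(1-z_h)^+$.

- **Uncoded storage.** Node $v$ holds item $i$ with probability $\min\{1,y_{vi}\}$, independently of other nodes. Thus $m_h=\prod_{(v,i)\in h}(1-y_{vi})^+$, and loads and delays are expectations.

Systematic sampling realizes the uncoded probabilities with at most $\lceil\beta c_v\rceil$ items [19]. One lays intervals of these lengths end to end and selects those that meet a uniformly shifted copy of $\mathbb Z$.

Set $\bar K=1$ for coded storage and $\bar K=K$ for uncoded storage. By the inequality of arithmetic and geometric means, in both modes
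$$m_h>0\ \Longrightarrow\ z_h<\bar K\ \text{ and }\ m_h\le(1-z_h/\bar K)^{\bar K}.\tag{1}$$

*Delay.* The load of link $e$ is $w_e=\sum_{h:e(h)=e}\lambda_hm_h$. The physical layer chooses link rates $\mu$ from a compact set $\mathcal M\subset\mathbb R_{\ge0}^E$ that contains a positive vector. The transmission delay is
$$D(Y,\mu)=\sum_{e\in E}\frac{w_e}{\mu_e},\tag{2}$$
where $0/0=0$ and $w/0=\infty$ for $w>0$. We call $\mu$ *optimal for $Y$* if it minimizes (2), and *$\delta$-optimal* if it is within a factor $1+\delta$ of the minimum. The minimum exists by lower semicontinuity.

*Physical layers.* We treat two classes. Both allow wired links of fixed positive rate.

- **Convex region.** The set $\mathcal M$ is convex. This covers TDMA, continuous bandwidth and power allocation on orthogonal bands, and any scheme with time sharing.

- **Single band.** This is the model of [1]. Link powers $S=[s_e]\ge0$ satisfy $\sum_us_{vu}\le\hat s_v$ at each node $v$. For a wireless link $e=(v,u)$,
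$$\mu_e=\log_2\Big(1+\frac{G_{vu}s_e}{I_e(S)}\Big),\qquad I_e(S)=N_u+\sum_{e'=(v',u')\ne e}G_{v'u}s_{e'}.$$
The gains are arbitrary nonnegative numbers and $N_u>0$. We let $\Gamma\ge1$ satisfy $I_e(S)\le\Gamma N_u$ for all such links and all feasible $S$.

*Benchmarks.* Write $D^{\rm c}$ for the delay under coded storage, and define
$$D^*=\min_{X\in\mathcal D_1,\ \mu\in\mathcal M}D^{\rm c}(X,\mu),\qquad D^{\rm ub}=\min_{\mu\in\mathcal M}D(0,\mu).$$
Let $D^o\ge D^*$ be the first minimum restricted to binary $X$, on which the two storage modes agree. For a single band, $D^o$ is the optimum of the joint problem of [1]. We prove guarantees against $D^*$ and lower bounds against $D^o$, so each holds for both.

## III. Layered Power Control and Caching for Transmission Delay Minimization

With $L=1+\ln\Gamma$, define
$$(q,\beta_0)=\begin{cases}\big(2,\ \max\{\bar K,2\}\big)&\text{for a convex region},\\ \big(2L,\ \max\{2L,\bar K+L\}\big)&\text{for a single band}.\end{cases}$$
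Unless stated otherwise, $\beta\ge\beta_0$ in this section.

### A. Caching Credits

We first show why the gradient of the delay is the wrong signal.

**Example 1.** Let $\beta$ be any positive integer. One user with $c_v=1$ requests items $0,\dots,\beta$, each from a separate neighboring source. Item $0$ has rate $H^2$ and the others have rate $1$. Under TDMA with $\sum_e\mu_e\le1$, and for $y_j\le1$,
$$\min_\mu D=\Big(H\sqrt{1-y_0}+\sum_{j=1}^\beta\sqrt{1-y_j}\Big)^2 .$$
Storing items $1,\dots,\beta$ is a strict local minimum in $\mathcal D_\beta$. Indeed, releasing space $s$ adds at least $\sqrt s$ inside the parentheses and removes at most $Hs$. This placement is also a fixed point of alternating optimization. Its delay is $H^2$, while storing item $0$ alone gives $\beta^2$. The ratio is unbounded at every overhead.

Now fix $Y$ and $\mu$ with finite delay $D=D(Y,\mu)$. Call a hop *active* if $\lambda_hm_h>0$. From here on, sums over $h$ range over active hops unless stated otherwise. Put
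$$a_h=\frac{\lambda_hm_h}{\mu_{e(h)}},\qquad u_h=\frac{z_h}{\beta-z_h},$$
so that $D=\sum_ha_h$. The *credit* of item $i$ at node $v$ is
$$g_{vi}=q\sum_{h\ni(v,i)}\frac{a_h}{\beta-z_h}.\tag{3}$$
The denominators are positive by (1). The credit is a weighted sum of the delays that requests for $i$ incur upstream of $v$. In Example 1 only item $0$ earns credit.

As in [3], a control message along the request path can collect (3). It accumulates $z_h$ and $m_h$ on the way up and the partial sums on the way down. It needs only the cache states and link rates on that path.

**Proposition 1. Misses under extra memory.** Every active hop satisfies the following.

(a) For a convex region, $m_h(1+u_h)^2\le1$.

(b) For a single band, $m_h\le e^{-qu_h}$, $\;q/(\beta-z_h)\le2$, and $1+qu_h\le2\beta-1$.

*Proof.* See Appendix A. ∎

### B. Power Optimization

Optimality of the rates limits how much any other allocation can improve the links, on average. For $\mu'\in\mathcal M$, put $\xi_h=\mu'_{e(h)}/\mu_{e(h)}$. Define
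$$\gamma(\xi)=\begin{cases}\xi-1&\text{for a convex region},\\ \min\{2\beta-1,\ \max\{\ln\xi,\ 1-q\}\}&\text{for a single band}.\end{cases}$$
In both cases $\gamma\ge1-q$, even at $\xi=0$. This matters because a competing solution may switch links off.

**Proposition 2. Optimal rates.** Let $\mu'\in\mathcal M$.

(a) For a convex region, if $\mu$ is optimal for $Y$, then $\sum_ha_h\gamma(\xi_h)\le0$.

(b) For a single band, if $\mu$ is $\delta$-optimal with $0\le\delta\le1/(4\beta^2)$, then $\sum_ha_h\gamma(\xi_h)\le5\beta^2\sqrt\delta\,D$.

*Proof.* See Appendix B. ∎

### C. Joint Optimality

**Theorem 1. Separation inequality.** Let $\beta\ge\beta_0$ and $Y\in\mathcal D_\beta$, in either storage mode, and let $\mu$ be optimal for $Y$. Then for all $X\in\mathcal D_1$ and $\mu'\in\mathcal M$,
$$D(Y,\mu)\le D^{\rm c}(X,\mu')+\langle g,\ \beta X-Y\rangle .\tag{4}$$
For a single band and a $\delta$-optimal $\mu$ with $\delta\le1/(4\beta^2)$, inequality (4) holds with its left side multiplied by $1-5\beta^2\sqrt\delta$.

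*Proof.* Assume $D^{\rm c}(X,\mu')<\infty$. Let $z'_h=\sum_{(v,i)\in h}x_{vi}$ and $m'_h=(1-z'_h)^+$. Since $z'_h\ge1-m'_h$ and $\beta/(\beta-z_h)=1+u_h$,
$$\langle g,\beta X-Y\rangle=q\sum_ha_h\frac{\beta z'_h-z_h}{\beta-z_h}\ \ge\ q\sum_ha_h\big(1-m'_h(1+u_h)\big).\tag{5}$$
We claim that every active hop satisfies
$$1\le\frac{m'_h}{m_h\xi_h}+q\big(1-m'_h(1+u_h)\big)+\gamma(\xi_h).\tag{6}$$

For $m'_h=0$, this is the bound $\gamma\ge1-q$. That case includes $\xi_h=0$, because $D^{\rm c}(X,\mu')$ is finite. For $\xi_h>0$ the right side is affine in $m'_h\in[0,1]$. It therefore remains to check $m'_h=1$, that is,
$$1+qu_h\le\frac1{m_h\xi_h}+\gamma(\xi_h).$$

For a convex region, the right side is at least $2/\sqrt{m_h}-1$. This is at least $1+2u_h$ by Proposition 1(a).

For a single band with $\gamma(\xi_h)=2\beta-1$, use the last bound of Proposition 1(b). Otherwise $\gamma(\xi_h)\ge\ln\xi_h$. The inequality $x\ge1+\ln x$ then shows that the right side is at least $1-\ln m_h\ge1+qu_h$. This proves (6).

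Multiply (6) by $a_h$ and sum. The left side gives $D(Y,\mu)$. The first term on the right gives $\sum_h\lambda_hm'_h/\mu'_{e(h)}\le D^{\rm c}(X,\mu')$. The other two are bounded by (5) and Proposition 2. ∎

Call $Y$ *balanced* if each cache $v$ has a number $\alpha_v\ge0$ such that

- $g_{vi}\le\alpha_v$ for all $i$, with equality when $y_{vi}>0$;
- $\sum_iy_{vi}=\beta c_v$ when $\alpha_v>0$.

These conditions have the form of KKT conditions, with credits in place of partial derivatives. Unlike the KKT conditions, they imply a global bound.

**Corollary 1. Balanced placements match the joint optimum.** If $\beta\ge\beta_0$, $\mu$ is optimal for $Y$, and $Y$ is balanced, then $D(Y,\mu)\le D^*$.

*Proof.* For $X\in\mathcal D_1$ we have $\langle g,\beta X\rangle\le\sum_v\alpha_v\beta c_v=\langle g,Y\rangle$. Apply (4). ∎

### D. Algorithms to Match the Optimal Solution

*a) Adaptive algorithm.* In slot $t$ the demands $\lambda^t$ and the rate set $\mathcal M^t$ are arbitrary, and $D_t$ denotes the resulting delay function. For uncoded storage, they must not depend on the sampled cache contents. The guarantee below does not require convergence to a balanced placement.

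> **Algorithm 1. Layered caching and power control.** Start with $Y^1=0$. In each slot $t$:
>
> 1. The nodes store items according to $Y^t$, and the demands and channels are revealed.
> 2. The physical layer chooses $\mu^t\in\mathcal M^t$ optimal for the resulting loads.
> 3. Each cache $v$ collects its credits $g^t_{vi}$ from (3).
> 4. It sets $y^{t+1}_{vi}=(y^t_{vi}+\eta g^t_{vi}-\nu_v)^+$. The rent $\nu_v\ge0$ is the least value for which these entries sum to at most $\beta c_v$.

**Theorem 2. Online guarantee.** Suppose that all $\mathcal M^t$ are convex, or that all are single-band with a common bound $\Gamma$. Suppose also that $D_t^{\rm ub}\le\bar D$ for all $t$. Let $\beta\ge\beta_0$, $\epsilon\in(0,1)$, and $\eta=\epsilon/(2K\bar D)$. Then on every interval $\mathcal T$ of slots,
$$(1-\epsilon)\sum_{t\in\mathcal T}D_t(Y^t,\mu^t)\le\min_{X\in\mathcal D_1}\sum_{t\in\mathcal T}\min_{\mu\in\mathcal M^t}D^{\rm c}_t(X,\mu)+\frac{2K\beta^2C\bar D}{\epsilon}.$$
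The increases of the entries of $Y^t$ total at most $\epsilon$ in each slot.

*Proof.* See Appendix C. ∎

The benchmark knows the future and reoptimizes its powers in every slot, but keeps one placement during $\mathcal T$. As in [1], the delay does not include traffic for filling the caches.

*b) Congestion.* The light-load objective can be replaced by a congestion cost. Let $\rho_e=w_e/\mu_e$ be the utilization of link $e$. Let $\Theta(\rho)$ be convex and differentiable on $[0,1)^E$ or on $[0,\infty)^E$, with positive partial derivatives, and infinite elsewhere. An example is the M/M/1 cost $\sum_e\rho_e/(1-\rho_e)$. For uncoded storage, $\Theta$ is evaluated at the mean loads.

**Corollary 2. Convex congestion costs.** Let $\beta\ge\beta_0$, and let the physical layer minimize $\Theta$, with finite value. Compute the credits with $\lambda_h$ replaced by $\lambda_h\,\partial\Theta/\partial\rho_{e(h)}$. Then (4) and Corollary 1 hold with $\Theta$ in place of the delay.

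Suppose further that $\Theta$ is finite on $[0,\infty)^E$ with partial derivatives at most $\bar\omega$. In the setting of Theorem 2, with a suitable step size, the cost of Algorithm 1 over the first $T$ slots exceeds that of the benchmark by at most $2\beta\bar\omega\bar D\sqrt{KCT}$.

*Proof.* See Appendix C. ∎

*c) Offline algorithms.*

**Theorem 3. Offline guarantees.**

(a) For a single band and $\beta\ge\beta_0$, a deterministic algorithm finds powers and a placement in $\mathcal D_\beta$ with delay at most $D^*/(1-\epsilon)$. Its running time is polynomial in the input size, $\beta$, and $1/\epsilon$.

(b) For a convex region, the program
$$\min_{Y\in\mathcal D_\beta,\ \mu\in\mathcal M}\ \sum_{\text{all }h}\frac{\lambda_h\big((1-z_h/\beta)^+\big)^2}{\mu_{e(h)}}\tag{7}$$
is jointly convex. If $\beta\ge\beta_0$, every minimizer has delay at most $D^*$. For coded storage and $1<\beta<2$, every minimizer has delay at most $\frac{\beta^2}{4(\beta-1)}D^*$.

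In both parts, an uncoded placement can be made binary in polynomial time, with at most $\lceil\beta c_v\rceil$ items at node $v$ and no increase in delay.

*Proof.* See Appendix D. ∎

For example, with coded storage and a convex region, 50% extra memory gives delay at most $1.125\,D^*$. The cost of solving (7) depends on $\mathcal M$. For TDMA, or any explicitly given polytope, it is a second-order cone program.

*d) Destination-based routing.* Suppose that the next node of a request depends only on its current node and its item, as with shortest-path trees. For large caches, uncoded storage then needs essentially the same overhead as coded storage.

**Proposition 3. Removing the code.** Assume destination-based routing. Let $Y\in\mathcal D_\beta$, $\mu\in\mathcal M$, $\epsilon\in(0,1)$, and $\ell=\ln(|V|/\epsilon)$. There is a binary placement with at most $\beta c_v+\sqrt{2\beta c_v\ell}+\ell$ items at each cache $v$ whose delay under $\mu$ is at most $D^{\rm c}(Y,\mu)/(1-\epsilon)$.

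*Proof.* See Appendix D. ∎

## IV. Lower Bounds on the Memory Overhead

A unique game consists of a bipartite multigraph with sides $U$ and $W$ and a permutation $\pi_{ab}$ of $[N]$ on each edge $(a,b)$. All vertices of $U$ have the same degree. A labeling $\sigma:U\cup W\to[N]$ satisfies the edge if $\pi_{ab}(\sigma(a))=\sigma(b)$. We use the following statement.

**(UG)** For every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish these two cases: some labeling satisfies at least a $1-\zeta$ fraction of the edges, or no labeling satisfies more than a $\zeta$ fraction.

This is Khot's conjecture [20], in an equivalent regular form [21]. A proof appears in the recent preprint [22]. We keep it as an explicit hypothesis.

**Theorem 4. Necessary overhead.** Assume (UG) and $\mathrm P\ne\mathrm{NP}$, and fix $\beta\ge1$. In each case below there is an $\epsilon_0>0$ such that no polynomial-time algorithm always finds $Y\in\mathcal D_\beta$ and $\mu\in\mathcal M$ with delay at most $(1+\epsilon_0)D^o$.

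(a) The physical layer is TDMA, $K=1$, storage is coded or uncoded, and $\beta<2$.

(b) The physical layer is a single band with a fixed bound $\Gamma\ge10$, $K=1$, storage is coded or uncoded, and $\beta\le2\ln\Gamma-\ln\ln\Gamma-2$. This holds even for nodes on a line, with zero self-gains and $G_{vu}=r_{vu}^{-n}$, where $r_{vu}$ is the distance and $n>2$ is any fixed integer.

(c) The placement must be binary, $K\ge2$ is fixed, and $\beta<K$. The network has a wired backhaul and uses TDMA or a single band with any $\Gamma>1$. Here $\epsilon_0$ may be any constant.

*Proof.* See Appendix E. ∎

With fixed rates, the case $K=1$ is solved by sorting. Parts (a) and (b) therefore come entirely from the coupling of caching with rate allocation. Their constants $\epsilon_0$ are small, so they exclude approximation schemes but not constant factors. Part (c) is a covering obstruction that is already present with fixed rates. Thus, for uncoded storage and $K\ge2$, optimizing over a convex rate region needs no more overhead than the fixed-rate problem.

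## V. Conclusion

With fixed routes and enlarged caches, a local caching rule layered over a delay-minimizing physical layer matches the global joint optimum. For convex rate regions the overhead is $2$ with coded storage and $\max\{K,2\}$ with uncoded storage. For a single band and fixed $K$ it is $(2+o(1))\ln\Gamma$. Under (UG) and $\mathrm P\ne\mathrm{NP}$, centralized polynomial-time approximation schemes cannot improve these values.

Some questions remain open. For a single band with coded storage, our bounds differ by $\ln\ln\Gamma+4$. We have not determined the best delay ratio below the thresholds. Variable routing and coded multicasting lie outside our model.

## Appendix A: Proof of Proposition 1

We drop the index $h$. By (1), $z<\bar K\le\beta$ and
$$-\ln m\ge-\bar K\ln(1-z/\bar K)=\sum_{j\ge1}\frac{z^j}{j\bar K^{j-1}}.\tag{8}$$

(a) Replacing $\bar K$ by $\beta$ does not increase the series. Hence $m\le(1-z/\beta)^\beta\le(1-z/\beta)^2=(1+u)^{-2}$.

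(b) Since $j\le2^{j-1}$, (8) gives $-\ln m\ge z/(1-z/(2\bar K))$. This is at least $qu$ provided that
$$\beta-z\ge q\big(1-z/(2\bar K)\big).$$
Both sides are affine in $z$. At $z=0$ the inequality reads $\beta\ge2L$, and at $z=\bar K$ it reads $\beta\ge\bar K+L$. Both hold, so $m\le e^{-qu}$.

Next, $\beta-z\ge L$ gives $q/(\beta-z)\le2$. Finally, $1+qu\le1+2\bar K\le2\beta-1$, because $\beta\ge\bar K+1$. ∎

## Appendix B: Proof of Proposition 2

(a) The derivative of $D(Y,\mu+\theta(\mu'-\mu))$ at $\theta=0$ is $-\sum_ha_h(\xi_h-1)$. It is nonnegative by optimality.

(b) We use two properties of $R(x)=\ln(1+x)$:
$$R(cx)\ge cR(x)\ \ (0\le c\le1),\qquad R(x^{1-\theta}x'^{\,\theta})\ge R(x)^{1-\theta}R(x')^\theta\ \ (0<\theta<1).\tag{9}$$
The first follows from concavity. The second holds because $xR'(x)/R(x)$ is decreasing. Indeed, its reciprocal $(1+1/x)\ln(1+x)$ has derivative $(x-\ln(1+x))/x^2>0$.

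*An intermediate power vector.* Let $S$ and $S'$ realize $\mu$ and $\mu'$, and let $0<\theta\le1/(2\beta)$. Define
$$\phi(r)=\begin{cases}r^\theta,&r\ge1/\Gamma,\\ \Gamma^{-\theta}(1-\theta+\theta\Gamma r),&0\le r<1/\Gamma.\end{cases}$$
The second branch is the tangent to $r^\theta$ at $1/\Gamma$. Thus $\phi$ is increasing and concave, $\phi(1)=1$, and
$$\max\{r^\theta,(1-\theta)\Gamma^{-\theta}\}\le\phi(r)\le1-\theta+\theta r.$$
If $s_e>0$, put $r_e=s'_e/s_e$ and $s''_e=s_e\phi(r_e)$. Otherwise put $s''_e=0$. Then $S''\le(1-\theta)S+\theta S'$, so $S''$ is feasible. Let $\mu''$ be its rate vector.

*Its rates.* Fix a wireless link $e=(v,u)$ with positive load, so that $s_e>0$. Let $J=I_e(S')/I_e(S)$, which lies in $[1/\Gamma,\Gamma]$. Define $b_0=N_u/I_e(S)$, and $b_{e'}=G_{v'u}s_{e'}/I_e(S)$ for the other links $e'=(v',u')$ with $s_{e'}>0$. These weights sum to one. By Jensen's inequality,
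$$\frac{I_e(S'')}{I_e(S)}=b_0\phi(1)+\sum_{e'}b_{e'}\phi(r_{e'})\le\phi\Big(b_0+\sum_{e'}b_{e'}r_{e'}\Big)\le\phi(J)=J^\theta.$$
Let $x,x',x''$ be the SINRs of $e$ under $S,S',S''$. Since $x'/x=r_e/J$,
$$\frac{x''}{x}\ge\frac{\phi(r_e)}{J^\theta}\ge\max\Big\{\Big(\frac{x'}{x}\Big)^\theta,\ (1-\theta)\Gamma^{-2\theta}\Big\}.$$
By (9),
$$\frac{\mu''_e}{\mu_e}\ge\max\Big\{\Big(\frac{\mu'_e}{\mu_e}\Big)^\theta,\ (1-\theta)\Gamma^{-2\theta}\Big\}.\tag{10}$$
This also holds for wired links, whose rates do not change.

*Comparing delays.* We have $1-\theta\ge e^{-\theta-\theta^2}$ and $q-1=1+2\ln\Gamma$. Hence (10) gives $\mu_{e(h)}/\mu''_{e(h)}\le\exp(\theta^2-\theta\gamma(\xi_h))$.

Since $|\gamma|\le2\beta-1$, the exponent has absolute value at most $2\beta\theta\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$ and the $\delta$-optimality of $\mu$, we get
$$(1-\delta)D\le D(Y,\mu'')\le D-\theta\sum_ha_h\gamma(\xi_h)+(1+4\beta^2)\theta^2D.$$
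If $\delta>0$, take $\theta=\sqrt\delta$ and use $2+4\beta^2\le5\beta^2$. If $\delta=0$, divide by $\theta$ and let $\theta\to0$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

**Size of the credits.** Let $B=q\sum_ha_h/(\beta-z_h)$. Each hop credits at most $K$ pairs $(v,i)$. Therefore
$$\|g\|_\infty\le B,\qquad\|g\|_1\le KB,\qquad\|g\|_2^2\le KB^2.\tag{11}$$
For a single band, Proposition 1(b) gives $B\le2D$.

For a convex region, Proposition 1(a) gives $q/(\beta-z_h)\le1+u_h\le m_h^{-1/2}$. Let $\mu$ be optimal for $Y$, and let $\mu'$ be optimal for empty caches. Then $\xi_h>0$ on active hops. By Cauchy–Schwarz and Proposition 2(a),
$$B^2\le\Big(\sum_ha_h\xi_h\Big)\Big(\sum_h\frac{a_h}{m_h\xi_h}\Big)\le D\,D^{\rm ub}.$$
Optimal rates satisfy $D\le D^{\rm ub}$. So in both cases
$$B^2\le4D\,D^{\rm ub}\le4(D^{\rm ub})^2.\tag{12}$$

**Proof of Theorem 2.** Step 4 is the Euclidean projection of $Y^t+\eta g^t$ onto $\mathcal D_\beta$. By (11) and (12), the increases in one slot total at most $2\eta K\bar D=\epsilon$. An entry that is at least $1$ earns no credit, since no hop containing it is active. Hence all entries stay at most $2$, and $\|Y^t\|_2^2\le2\beta C\le\beta^2C$.

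Let $X\in\mathcal D_1$. Truncating its entries at $1$ does not change its delay, so we may assume $\|\beta X\|_2^2\le\beta^2C$. Both matrices are nonnegative, so $\|\beta X-Y^t\|_2^2\le2\beta^2C$.

Projection does not increase the distance to $\beta X\in\mathcal D_\beta$. Hence
$$\langle g^t,\beta X-Y^t\rangle\le\frac{\|\beta X-Y^t\|_2^2-\|\beta X-Y^{t+1}\|_2^2}{2\eta}+\frac\eta2\|g^t\|_2^2.\tag{13}$$
By (11) and (12), the last term is at most $\epsilon D_t(Y^t,\mu^t)$. Over $\mathcal T$, the first terms on the right sum to at most $\beta^2C/\eta$. Apply (4) in each slot, with $\mu'$ optimal for $X$ in that slot, and sum. ∎

**Proof of Corollary 2.** Let $\omega=\nabla\Theta(\rho)$ at the chosen rates $\mu$. We first show that $\mu$ also minimizes $\sum_e\omega_ew_e/\mu_e$.

Take $\mu'$ for which every $\tilde\rho_e=w_e/\mu'_e$ is finite. For small $\theta>0$ there is a $\mu''\in\mathcal M$ with $1/\mu''_e\le(1-\theta)/\mu_e+\theta/\mu'_e$ on loaded links. For a convex region take $(1-\theta)\mu+\theta\mu'$, and for a single band use (10). Optimality and monotonicity give $\Theta(\rho)\le\Theta(\rho+\theta(\tilde\rho-\rho))$. Hence $\langle\omega,\tilde\rho-\rho\rangle\ge0$, as claimed.

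The proofs of (4), (11), and (12) use only that the $\lambda_h$ are nonnegative. They therefore apply to the weights $\omega_{e(h)}\lambda_h$. If $\rho'$ is the utilization vector of a benchmark $(X,\mu')$ with finite cost, convexity gives
$$\Theta(\rho)-\Theta(\rho')\le\langle\omega,\rho-\rho'\rangle\le\langle g,\beta X-Y\rangle.$$
This proves the first part.

For the second, $\|g^t\|_2^2\le4K\bar\omega^2\bar D^2$. Summing (13) from $Y^1=0$ bounds the excess cost by $\beta^2C/(2\eta)+2\eta K\bar\omega^2\bar D^2T$. Minimizing over $\eta$ gives the result. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 3

**Proof of Theorem 3(a).** We first show that $\delta$-optimal powers, for $0<\delta\le1$, can be found in polynomial time.

Let $S^0$ give each link of node $v$ the power $\hat s_v/|E|$, and let $\tau=\delta/(8\Gamma)$. Replacing $S$ by $(1-\tau)S+\tau S^0$ multiplies each SINR by at least $(1-\tau)/(1+\tau\Gamma)$. By (9), the delay grows by a factor of at most $1+\delta/3$. We may therefore require $S\ge\tau S^0$, which confines the log powers to a box of side $\ln(|E|/\tau)$.

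Each log SINR is concave in the log powers. By (9), each $1/\mu_e$ is then log-convex, and so is $D$. Moreover, $\ln D$ is $2$-Lipschitz in the maximum norm, and the budget constraints are convex. The ellipsoid method [23] minimizes $\ln D$ to additive accuracy $\delta/4$ in polynomial time.

Now set
$$\delta=\Big(\frac{\epsilon}{10\beta^2}\Big)^2,\qquad\eta=\frac{\epsilon}{8K},\qquad T=1+\Big\lceil\frac{16K\beta^2C}{\epsilon^2}\Big\rceil.$$
Run Algorithm 1 for $T$ rounds on the fixed instance. Use $\delta$-optimal powers and the normalized credits $g^t/D^t$, where $D^t=D(Y^t,\mu^t)$. If $D^t=0$, stop and return that solution.

Since $B\le2D$, the normalized credits have squared norm at most $4K$. Divide the approximate form of (4) by $D^t$, take an optimal benchmark, and sum using (13):
$$\Big(1-\frac\epsilon2\Big)T\le\sum_{t=1}^T\frac{D^*}{D^t}+\frac{\beta^2C}{2\eta}+2\eta KT<\sum_{t=1}^T\frac{D^*}{D^t}+\frac{\epsilon T}2.$$
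So the best round has $D^t\le D^*/(1-\epsilon)$. The strict inequality has slack at least $\epsilon/4$, which absorbs the errors from computing with polynomially many bits.

**Proof of Theorem 3(b).** The function $s^2/\mu$ is jointly convex and is nondecreasing in $s\ge0$. The function $(1-z_h/\beta)^+$ is convex in $Y$. Hence (7) is convex.

At $Y=\beta X$ the numerator is $\lambda_h(m'_h)^2\le\lambda_hm'_h$. So the optimal value of (7) is at most $D^*$. For $\beta\ge\beta_0$, the objective bounds $D(Y,\mu)$ from above by Proposition 1(a). For $1<\beta<2$ and $z\le1$, the inequality $4(\beta-1)(1-z)\le(\beta-z)^2$ gives
$$1-z\le\frac{\beta^2}{4(\beta-1)}\,(1-z/\beta)^2,$$
which proves the claim for coded storage.

**Rounding.** Fix $\mu$ and the variables of all nodes except $v$. Systematic sampling at $v$ is a distribution over at most $|\mathcal C|+1$ sets, each of size at most $\lceil\beta c_v\rceil$. Paths are simple, so the uncoded delay is the average of the delays under these sets. Choose the best set, and repeat at each node. ∎

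**Proof of Proposition 3.** For a node $v$ on a route of item $i$, let $F_i(v)$ be the sum of the entries for $i$ along that route, including $v$ and excluding the source. Draw independent uniform shifts $\theta_i\in[0,1)$. Store $i$ at $v$ if the interval $(F_i(v)-y_{vi},F_i(v)]$ meets $\theta_i+\mathbb Z$.

The intervals of the nodes in a hop $h$ are adjacent and have total length $z_h$. Hence $h$ is crossed with probability $(1-z_h)^+$, and the expected delay is $D^{\rm c}(Y,\mu)$.

The number of items at $v$ is a sum of independent Bernoulli variables with mean at most $\beta c_v$. By Bernstein's inequality, it exceeds the stated bound with probability at most $e^{-\ell}$. So all the bounds hold with probability at least $1-\epsilon$. Conditioning on this event multiplies the expected delay by at most $1/(1-\epsilon)$. ∎

## Appendix E: Proof of Theorem 4

### The common reduction for (a) and (b)

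Given a unique game, take the catalog $[N]$. Each $b\in W$ is a user with $c_b=1$, and no other node has a cache.

For each $(a,j)\in U\times[N]$, create a relay $u_{aj}$ and a source $v_{aj}$ that holds all items. For each edge $(a,b)$, user $b$ requests item $\pi_{ab}(j)$ on the path $(b,u_{aj},v_{aj})$ at rate $1/\deg(a)$. We call $(v_{aj},u_{aj})$ a *feeder link* and $(u_{aj},b)$ an *access link*.

Here $K=1$, so the storage modes coincide, and we may assume $y_{bi}\le1$. Feeder link $(a,j)$ has load $1-t_{aj}$, where $t_{aj}$ is the average of $y_{b,\pi_{ab}(j)}$ over the edges at $a$. For $Y\in\mathcal D_\beta$ we have $\sum_jt_{aj}\le\beta$.

**Lemma 1.** Let $\psi:[0,1]\to[0,\infty)$ be continuous, concave, and nondecreasing. Define
$$\Delta(t)=\psi(1)-\psi(1-t),\qquad\Psi(Y)=\sum_{a,j}\psi(1-t_{aj}).$$
Suppose that
$$\beta\,\Delta(\theta)/\theta<\Delta(1)\quad\text{for some }\theta\in(0,1).\tag{14}$$
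Under (UG), there are constants $0<C_1<C_2$ for which it is NP-hard to distinguish these two cases:

- some binary $X\in\mathcal D_1$ has $\Psi(X)\le C_1|U|$;
- every $Y\in\mathcal D_\beta$ has $\Psi(Y)\ge C_2|U|$.

*Proof.* We have $\Psi/|U|=N\psi(1)-\mathbb E_a\sum_j\Delta(t_{aj})$, where $a$ is uniform in $U$. The function $\Delta$ is convex and nondecreasing, with $\Delta(0)=0$.

Suppose a labeling $\sigma$ satisfies at least a $1-\zeta$ fraction of the edges. Let user $b$ store item $\sigma(b)$. Then $\mathbb E_at_{a,\sigma(a)}\ge1-\zeta$, and Jensen's inequality gives
$$\mathbb E_a\sum_j\Delta(t_{aj})\ge\Delta(1-\zeta).\tag{15}$$

Suppose instead that no labeling satisfies more than a $\zeta$ fraction, and let $Y\in\mathcal D_\beta$. Independently label $a$ by $j$ with probability $t_{aj}/\beta$, and $b$ by $i$ with probability $y_{bi}/\beta$. Assign any remaining probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_a\sum_jt_{aj}^2/\beta^2$, so $\mathbb E_a\sum_jt_{aj}^2\le\beta^2\zeta$.

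By convexity, $\Delta(t)\le t\Delta(\theta)/\theta$ for $t\le\theta$. For $t>\theta$ we have $\Delta(t)\le t\Delta(1)\le t^2\Delta(1)/\theta$. Therefore
$$\mathbb E_a\sum_j\Delta(t_{aj})\le\frac{\beta\Delta(\theta)}\theta+\frac{\beta^2\zeta\Delta(1)}\theta.\tag{16}$$
By (14) and continuity, the bound in (15) exceeds the bound in (16) for small $\zeta$. Subtract the two bounds from $N\psi(1)$ to get $C_1$ and $C_2$. Since $N\ge2$, we have $C_1>0$. ∎

### Part (a)

Take $\mathcal M=\{\mu\ge0:\sum_e\mu_e/\hat\mu_e\le1\}$. By Cauchy–Schwarz, $\min_\mu D=\big(\sum_e\sqrt{w_e/\hat\mu_e}\big)^2$.

Give the feeder links $\hat\mu_e=1$ and the access links $\hat\mu_e=(d|E|)^2$, for a large constant $d$. With $\psi(w)=\sqrt w$, the square root of the minimum delay lies between $\Psi(Y)$ and $\Psi(Y)+1/d$.

Here $\Delta(1)=1$ and $\Delta(\theta)/\theta\to1/2$ as $\theta\to0$. So (14) holds for every $\beta<2$. For small $\epsilon_0$, the delay of the algorithm's output would distinguish the two cases of Lemma 1.

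### Part (b)

We measure rates in nats, which rescales all delays equally. We pair each feeder link with an interfering link whose traffic cannot be cached.

*The cost of one pair.* Let $Q=\Gamma-2\ge8$ and $A=1/\ln Q$. For a large constant $H$, let $\Lambda=\ln(1+H)$ and
$$\psi(w)=\inf_{\sigma,\sigma'\in(0,1]}\Big\{Aw\,\frac{1+Q\sigma'}\sigma+\frac{\Lambda^2}{\ln(1+Hx)}\Big\},\qquad x=\frac{\sigma'}{1+Q\sigma}.\tag{17}$$
As a finite-valued infimum of nondecreasing affine functions, $\psi$ is concave, nondecreasing, and continuous on $[0,1]$. Also $\psi(0)=\Lambda$.

As $H\to\infty$, the quantity $\Lambda^2/\ln(1+Hx)-\Lambda$ tends to $-\ln x$ for each fixed $x$. The inequality $\Lambda^2/s\ge2\Lambda-s$ also bounds it from below by
$$-\ln(x+1/H)\ge\min\{-\ln x-H^{-1/2},\ \ln(\sqrt H/2)\}.$$
Hence $\psi(w)-\Lambda$ tends to
$$\psi_\infty(w)=\inf_{\sigma,\sigma'\in(0,1]}\Big\{Aw\frac{1+Q\sigma'}\sigma+\ln\frac{1+Q\sigma}{\sigma'}\Big\}.$$

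Suppose $AwQ\ge1$. The best $\sigma'$ is $\sigma/(AwQ)$, and the resulting expression decreases in $\sigma$. Thus
$$\psi_\infty(w)=Aw+1+\ln\big(AwQ(1+Q)\big).$$
Since $AQ>1$, this formula holds near $w=1$. Using $1/(1+A)\ge1-A$ and $Q\ge0.8\,\Gamma$, we get
$$\frac{\psi_\infty(1)}{\psi_\infty'(1)}=1+\frac{\ln(AQ(1+Q))}{1+A}\ge2\ln Q-\ln\ln Q-1>\beta.$$
Choosing first $\theta$ small and then $H$ large gives (14) for $\psi$.

*Realization on a line.* Let $M=N|U|$ be the number of feeder links. Let $d$ be a large integer, and put $\omega=d^{-n}$ and $\varepsilon=Q^2\omega^2/H$. Multiply all request rates by $A\varepsilon$.

For the $k$th feeder link $(v,u)$, add a source $v'$ and a user $u'$ without a cache. User $u'$ requests an item from $v'$ at rate $\Lambda^2$. Place $u,v',v,u'$ at the points $kd^2$, $kd^2+1$, $kd^2+d$, $kd^2+d+1$, respectively. Place the users $b\in W$ at distinct integer points of $[-2Md^2,-Md^2]$. Set
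$$\hat s_{v'}=Q,\qquad\hat s_v=\frac{Q^2\omega}H,\qquad\hat s_u=\omega,$$
$$N_u=1,\qquad N_{u'}=\frac{Q\omega}H,\qquad N_b=\frac{M(Q+1)}{(Md^2)^n}.$$

Let $v$ and $v'$ use fractions $\sigma$ and $\sigma'$ of their budgets. Counting only their mutual interference, the SINRs at $u$ and $u'$ are $\varepsilon\sigma/(1+Q\sigma')$ and $H\sigma'/(1+Q\sigma)$. Now $1/s\le1/\ln(1+s)\le1/s+1$. So at feeder load $A\varepsilon w$, the least delay of the pair lies between $\psi(w)$ and $\psi(w)+A\varepsilon$. Further interference and the access links only add delay. Hence $\min_\mu D(Y,\mu)\ge\Psi(Y)$.

We next bound what was neglected. For large $d$, each group of four nodes has total budget at most $Q+1$, and different groups are at least $d^2/2$ apart. The relay $u$ contributes at most $\omega^2$ at $u'$. So the neglected interference at $u$ and $u'$ is $O(M\omega^2)$, which is an $O(M\omega)$ fraction of the noise. By (9), it increases the delays by a factor $1+O(M\omega)$.

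Every distance from a transmitter to a user in $W$ lies in $[Md^2,4Md^2]$, so such a user receives total power at most $N_b$. If each relay divides its budget equally, every access link has SINR $\Omega(\omega/(M|W|))$. The access links carry total load at most $MA\varepsilon=O(M\omega^2)$. Their total delay is therefore $O(M^2|W|\omega)$.

Fix any $\epsilon'>0$, and let $d$ be a sufficiently large constant multiple of $M^2|W|$. Then for all $Y$,
$$\Psi(Y)\le\min_\mu D(Y,\mu)\le(1+\epsilon')\Psi(Y)+\epsilon'.$$
At every receiver, interference plus noise is less than $Q+2=\Gamma$ times the noise. Irrational constants can be replaced by nearby rationals with an arbitrarily small relative change in the delays. The instance has polynomial size, and Lemma 1 proves (b).

### Part (c)

Under (UG), vertex cover in $K$-uniform hypergraphs is NP-hard to approximate within any constant factor below $K$ [21].

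Take such a hypergraph on the vertex set $\mathbb Z_r$, and an integer $c\in\{1,\dots,r\}$. Make each vertex a cache of capacity $c$, and take the catalog $\mathbb Z_r$. For each item $i$ and hyperedge $f$, create a unit-rate request that visits the nodes of $f+i$ and then reaches the source over a wired link. For a single band, make the noise large enough to meet the bound $\Gamma$.

Fix any positive feasible wireless rates, and let $D_0>0$ bound their total delay with empty caches. Give each wired link a delay greater than $(1+\epsilon_0)D_0$.

Suppose the hypergraph has a vertex cover $P$ of size $c$. Storing item $i$ at the nodes of $P+i$ puts exactly $c$ items in each cache and uses no wired link. Hence $D^o\le D_0$, and the algorithm's binary output uses no wired link either.

In that output, the nodes holding item $i$, shifted by $-i$, form a vertex cover. At most $\beta cr$ copies are stored in total, so one of these covers has size at most $\beta c$. Trying every $c$ gives a $\beta$-approximation for vertex cover, a contradiction. ∎

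## References

[1] D. Malak, F. V. Mutlu, J. Zhang, and E. M. Yeh, "Transmission delay minimization via joint power control and caching in wireless HetNets," arXiv:2105.14380, 2021. Journal version: "Joint power control and caching for transmission delay minimization in wireless HetNets," *IEEE/ACM Trans. Netw.*

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," *Proc. ACM SIGMETRICS*, 2016.

[4] M. Mahdian, A. Moharrer, S. Ioannidis, and E. Yeh, "Kelly cache networks," *Proc. IEEE INFOCOM*, 2019.

[5] Y. Li and S. Ioannidis, "Universally stable cache networks," *Proc. IEEE INFOCOM*, 2020.

[6] J. Zhang, F. V. Mutlu, A. Goldsmith, and E. Yeh, "Energy minimization via joint caching and power control in wireless heterogeneous networks," IEEE, 2024.

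[7] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *Proc. IEEE INFOCOM*, 2019.

[8] M. Gerla and L. Kleinrock, "On the topological design of distributed computer networks," *IEEE Trans. Commun.*, 1977.

[9] N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, "On the optimality of separation between caching and delivery in general cache networks," arXiv:1701.05881, 2017.

[10] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[11] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, 2002.

[12] N. E. Young, "On-line file caching," *Algorithmica*, 2002.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

[14] D. S. Hochbaum, "Approximation algorithms for the set covering and vertex cover problems," *SIAM J. Comput.*, 1982.

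[15] D. Bertsimas and R. Vohra, "Rounding algorithms for covering problems," *Math. Program.*, 1998.

[16] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, 2000.

[17] J. Papandriopoulos, S. Dey, and J. Evans, "Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs," *IEEE/ACM Trans. Netw.*, 2008.

[18] O. Günlük and J. Linderoth, "Perspective reformulations of mixed integer nonlinear programs with indicator variables," *Math. Program.*, 2010.

[19] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," *Proc. IEEE ICC*, 2015.

[20] S. Khot, "On the power of unique 2-prover 1-round games," *Proc. ACM STOC*, 2002.

[21] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, 2008.

[22] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

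[23] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
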